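\documentclass{siamart171218}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sn}{\|{\bf s}_n\|_2}

\newtheorem{model}{Model}[section]
\numberwithin{theorem}{section}

\title{A Sharp Growth Exponent for Long Stochastically Rounded Sums in Fixed Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Probabilistic analyses of recursive summation bound the forward error, with failure probability $\delta$, by $Cu\sn$, where $u$ is the unit roundoff and ${\bf s}_n$ is the vector of partial sums. This paper finds the growth rate of the best constant $C$ for binary stochastic rounding without overflow or underflow. For fixed $u$ and $\delta$, and as $n\to\infty$, it is $(\sqrt{n}u)^{(1-\delta)^2+o(1)}$. The lower bound uses floating-point data and holds uniformly in the precision as $\sqrt{n}u\to\infty$. Neither of the usual models of roundoff predicts this rate: the best constant is bounded in $n$ for independent errors and has order $\sqrt{n}u$ for mean-independent errors.
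\end{abstract}

\section{Introduction}

When $n$ numbers are added recursively and the rounding errors behave like zero-mean random variables, the forward error $E_n$ is usually far below its worst-case bound \cite{higham2019new,higham2020sharper}. Hallman \cite{hallman2021refined} proved two estimates of the form
\begin{equation}\label{eqn:form}
	|E_n|\leq C\,u\sn \qquad\text{with failure probability at most }\delta,
\end{equation}
both valid to all orders in $u$. One assumes that the rounding errors are independent. The other assumes only mean independence, a property that stochastic rounding is known to have \cite{connolly2021stochastic}. In both, $C$ grows at least exponentially once $\sqrt{n}u$ is large. The experiments in \cite{hallman2021refined} show no such growth at the point where it is predicted, and they leave open whether it sets in later under stochastic rounding.

Later bounds have the same feature. Hallman and Ipsen \cite{hallman2023precision} improve the constant under mean independence and treat general summation trees, but retain a factor $\exp(\lambda^2nu^2)$, where $\lambda$ grows slowly with $n$. The variance bound of El Arar et al.\ \cite{elarar2023variance} also grows exponentially in $nu^2$. Sao et al.\ \cite{sao2026second} give an exact recurrence for the mean-square error, and solve it for a simplified variance model in which the weights again grow geometrically with the depth of the tree. We know of no published result that identifies the true growth of $C$ for stochastic rounding, or that shows whether either model captures it.

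\subsection{Contributions}
We determine how far \eqref{eqn:form} can be improved for long sums. Write $\nu=\sqrt{n}u$. Throughout, the arithmetic is binary and the exponent range is unbounded. The paper has two main theorems.
\begin{itemize}
	\item Theorem \ref{thm:lower} is a lower bound for stochastic rounding. For each $\alpha\in(0,1)$ it constructs floating-point data for which $|E_n|>\nu^\alpha u\sn$ with probability at least $1-\sqrt\alpha-o(1)$. The $o(1)$ term tends to zero as $\nu\to\infty$, uniformly in the precision.
	\item Theorem \ref{thm:upper} shows that, in any fixed precision and as $n\to\infty$, no real data make this probability larger than $1-\sqrt\alpha+o(1)$.
\end{itemize}
For comparison, two short propositions treat the models of \cite{hallman2021refined}. For fixed $u$ and $\delta\in(0,1)$, and as $n\to\infty$, the best constant in \eqref{eqn:form} behaves as follows.
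\begin{center}
\begin{tabular}{lll}
	Rounding errors & Best constant & \\ \hline
	independent & $O(1)$ & Proposition \ref{prop:ind}\\
	stochastic rounding & $\nu^{(1-\delta)^2+o(1)}$ & Corollary \ref{cor:main}\\
	mean-independent & $\Theta(\nu)$ & Proposition \ref{prop:mi}
\end{tabular}
\end{center}
The exponent for stochastic rounding depends on the failure probability. For the median error it is $1/4$. Thus, on worst-case data, the independent model is optimistic by a power of $n$ and the mean-independent model is pessimistic by a power of $n$.

\section{Background}
This section fixes the notation and the three descriptions of roundoff, and lists the probabilistic tools.

\subsection{Notation}
The data $x_1,\ldots,x_n$ are fixed real numbers. As in \cite{hallman2021refined}, we write $s_k=x_1+\cdots+x_k$ and ${\bf s}_n=[s_2,\ldots,s_n]$. The computed sums are $\hat s_1=x_1$ and $\hat s_k=(\hat s_{k-1}+x_k)(1+\delta_k)$, so the errors $E_k=\hat s_k-s_k$ satisfy
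\begin{equation}\label{eqn:recurrence}
	E_1=0,\qquad E_k=E_{k-1}+(E_{k-1}+s_k)\delta_k .
\end{equation}
We put $\nu=\sqrt{n}u$ and $\lambda(\delta)=\sqrt{2\log(2/\delta)}$.

Let $p\geq2$ be the precision, $u=2^{-p}$, and $N=2^{p-1}$. The set $\F$ consists of $0$ and the numbers $\pm m2^e$ with integers $N\leq m<2N$ and $e$. Each \emph{binade} $[2^e,2^{e+1})$ contains $N$ elements of $\F$. A \emph{gap} is the interval between two consecutive elements. Both gaps adjacent to a nonzero $y\in\F$ have length between $u|y|$ and $2u|y|$.

\subsection{Models for roundoff error}
The first two models are those of \cite{hallman2021refined}. In the first we use the bound $2u$ that is appropriate for stochastic rounding.

\begin{model}[independent errors]\label{model:ind}
	The $\delta_k$ are independent, have mean zero, and satisfy $|\delta_k|\leq2u$.
\end{model}

\begin{model}[mean-independent errors]\label{model:mi}
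	Conditionally on $\delta_2,\ldots,\delta_{k-1}$, the error $\delta_k$ has mean zero and lies in an interval of length at most $2u$.
\end{model}

\begin{model}[stochastic rounding]\label{model:sr}
	If $z=\hat s_{k-1}+x_k$ lies in $\F$, then $\hat s_k=z$. Otherwise $\hat s_k$ is an endpoint of the gap containing $z$, chosen with fresh randomness so that its mean is $z$.
\end{model}

Model \ref{model:sr} is a special case of Model \ref{model:mi}, and it commutes with scaling by powers of two. Under Model \ref{model:mi} the sequence $E_k$ is a martingale, $|\delta_k|\leq2u$, and the conditional variance of $\delta_k$ is at most $u^2$.

For each model, the \emph{best constant} is the infimum of all $C\geq0$ such that $\Prob(|E_n|>Cu\sn)\leq\delta$ for all data and all error laws that the model allows. We denote the three constants by $C_{\rm ind}(n,\delta)$, $C_{\rm mi}(n,\delta)$, and $C_{\rm sr}(n,\delta)$.

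\subsection{Probability theory}
We use two standard martingale inequalities \cite{williams1991}. By the Azuma--Hoeffding inequality, a sum of martingale differences bounded by constants $c_k$ exceeds $\lambda(\delta)(\sum c_k^2)^{1/2}$ in magnitude with probability at most $\delta$. By the maximal inequality, a nonnegative martingale of mean $1$ ever exceeds $a>0$ with probability at most $1/a$.

We also use the following consequence of Taylor's theorem. Suppose that $Z$ takes values in an interval on which $f'$ is Lipschitz and $a\leq f''\leq b$ almost everywhere. Then
\begin{equation}\label{eqn:taylor}
	\tfrac12a\operatorname{Var}(Z)\leq\E f(Z)-f(\E Z)\leq\tfrac12b\operatorname{Var}(Z).
\end{equation}

\section{Bounds for the two models}
Under independence, the reversed martingale of \cite[Theorem 3.3]{hallman2021refined} gives a constant that does not depend on $n$. One need only bound the products of rounding factors in a different way.

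\begin{proposition}\label{prop:ind}
	For all $n$ and all $\delta\in(0,1)$, $C_{\rm ind}(n,\delta)\leq4\lambda(\delta/2)/\delta$.
\end{proposition}
\begin{proof}
	Let $\Pi_k=\prod_{j=k+1}^n(1+\delta_j)$. By \eqref{eqn:recurrence}, $E_n=\sum_{k=2}^ns_k\delta_k\Pi_k$. The sequence $\Pi_n,\Pi_{n-1},\ldots$ is a nonnegative martingale of mean $1$. Hence, outside an event of probability $\delta/2$,
	\[
		E_n=\sum_{k=2}^ns_k\delta_k\min(\Pi_k,2/\delta).
	\]
	Read from $k=n$ downward, the terms are martingale differences bounded by $4u|s_k|/\delta$. Apply the Azuma--Hoeffding inequality with failure probability $\delta/2$.
\end{proof}

Under mean independence the errors can react to the past, and this costs a factor of order $\nu$.

\begin{proposition}\label{prop:mi}
	Under Model \ref{model:mi},
	\begin{equation}\label{eqn:mean}
		\E|E_n|\leq(3+8\nu)\,u\sn .
	\end{equation}
	Hence $C_{\rm mi}(n,\delta)\leq(3+8\nu)/\delta$ for all $\delta\in(0,1)$. If $\nu^2\geq50/(1-\delta)$, then also $C_{\rm mi}(n,\delta)\geq(1-\delta)\nu/50$.
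\end{proposition}
\begin{proof}
	For $a>0$, let $f(e)=|e|$ when $|e|\geq a$ and $f(e)=(e^2+a^2)/(2a)$ otherwise. Then $f(e)\geq|e|$ and $0\leq f''\leq1/a$. Condition on the past, with $E_{k-1}=e$.

	If $|e|\geq2a+|s_k|$, then $|E_k-e|\leq(|e|+|s_k|)/2\leq|e|-a$. So $E_k$ lies in the same linear piece of $f$ as $e$, and the expected increment of $f$ is zero. Otherwise $|e+s_k|\leq2(a+|s_k|)$, and by \eqref{eqn:taylor} the expected increment is at most $4u^2(a^2+s_k^2)/a$. Therefore
	\[
		\E|E_n|\leq a\left(\tfrac12+4\nu^2\right)+4u^2\sn^2/a .
	\]
	Minimizing over $a$ gives \eqref{eqn:mean}, and Markov's inequality gives the upper bound on $C_{\rm mi}$.

	For the lower bound, take $s_k=(-1)^k$ and $\ell=(1-\delta)\nu^2/50\geq1$. Call step $k$ \emph{active} if $|E_{k-1}|<\ell$ and $s_kE_{k-1}\geq0$. Let $\delta_k=\pm u$ with equal probabilities at an active step, and let $\delta_k=0$ otherwise. Define $g$ by $g(0)=g'(0)=0$ and $g''(e)=1/(1+e^2)$, so that $0\leq g(e)\leq\frac\pi2|e|$.

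	An active step from $e$ changes the error by $\pm u(1+|e|)$. Between the two outcomes $g''\geq1/(2(1+|e|)^2)$, so the expected increment of $g$ is at least $u^2/4$. We always have $|E_n|\leq\ell+u(1+\ell)\leq3\ell/2$. On the event $|E_n|<\ell$, one of any two consecutive steps is active, so there are at least $\lfloor(n-1)/2\rfloor\geq n/4$ active steps. It follows that
	\[
		\frac{u^2}{4}\cdot\frac n4\,\Prob(|E_n|<\ell)\leq\E g(E_n)\leq3\ell .
	\]
	Thus $\Prob(|E_n|\geq\ell)>\delta$. Since $u\sn<\nu$, we get $C_{\rm mi}(n,\delta)\geq\ell/\nu$.
\end{proof}

\subsection{Commentary}
By \eqref{eqn:mean}, the constant in \eqref{eqn:form} never grows exponentially at a fixed failure probability. The example that attains order $\nu$ switches the rounding errors off as soon as $E_k$ becomes large. Stochastic rounding cannot do this, since a larger computed sum meets wider gaps. It can do something weaker. When a small $x_k$ is added to a large $y\in\F$, the variance of the result has order $u|x_k||y|$, which is much less than $u^2y^2$. Large errors therefore change slowly in relative terms. The next two sections measure the effect of this slowing.

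\section{Lower bound for stochastic rounding}\label{sec:lower}
In this section $c$ denotes an absolute constant whose value may change from one occurrence to the next. Let $M=4/u=8N$. For a power of two $d$, a \emph{tooth of step $d$} is a list of $M$ copies of $d$ followed by $M$ copies of $-d$. Its partial sums lie in $[0,Md]$ and its total is zero.

We first take $d=1$. Let $\G=\F\cap\mathbb Z$. The gap of $\G$ with $w$ in its interior has length
\[
	h(w)=\begin{cases}1 & |w|<1/u,\\ 2^{i+1} & 2^i/u\leq|w|<2^{i+1}/u,\quad i\geq0,\end{cases}
\]
and we use this formula to define $h$ on all of $\R$. The function $h$ is nondecreasing in $|w|$, and the integral of $1/h$ over each binade above $1/u$ is $N$.

Suppose that $\pm1$ is added to $y\in\G$. Let $I$ be the gap of $\G$ adjacent to $y$ in that direction, and let $h_I$ be its length. We say that the step \emph{uses} $I$. The computed sum crosses $I$ with probability $1/h_I$ and otherwise stays at $y$. Its variance is $h_I-1$.

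\begin{lemma}\label{lemma:tooth}
	Add a tooth of step $1$, with stochastic rounding, to a starting value in $\F$.
	\begin{enumerate}
		\item[(a)] The result lies in $\G$.
		\item[(b)] If the starting value is in $\G$ and the computed sum equals $y$ at some time during the tooth, then all gaps used lie in $|w|\leq2^9\max(|y|,1/u)$.
		\item[(c)] If the starting value is in $\G$, then at least $M$ of the $2M$ steps have $h_I\geq2$.
	\end{enumerate}
\end{lemma}
\begin{proof}
	(a) An integer sum remains an integer. A noninteger element of $\F$ has magnitude less than $N$, and adding $1$ to it and rounding raises its integer part by at least one. So the sum is an integer after at most $2N\leq M$ steps.

	(b) The sum moves up by at most $M$ positions in $\G$ and then down by at most $M$ positions. Any two of its values are therefore at most $M=8N$ positions apart. Above $1/u$, a move outward by $8N$ positions multiplies the magnitude by $2^8$. One more gap at most doubles it.

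	(c) There are $2/u=M/2$ gaps of length $1$. Such a gap is crossed whenever it is used, so it is used at most once in each half of the tooth.
\end{proof}

The next lemma says that a long run of teeth spreads a small error over many binades, but does not remove a large one.

\begin{lemma}\label{lemma:saw}
	Let $\rho$ be a power of two that exceeds a suitable absolute constant, and let $T=\rho/u$. Let $Y_i$ be the computed sum after $i$ teeth of step $1$ have been added to $Y_0=y\in\F$.
	\begin{enumerate}
		\item[(a)] If $1\leq\sigma\leq\rho/\log^2\rho$, then for every $y$,
		\[
			\frac1T\sum_{i=1}^T\Prob(|Y_i|\leq\sigma/u)\leq\frac{\log\sigma+c\log\log\rho}{\log\rho}.
		\]
		\item[(b)] If $|y|\geq16/u$, then $\Prob\left(\min_{i\leq T}|Y_i|\leq|y|/2\right)\leq128\rho/(u|y|)$.
	\end{enumerate}
\end{lemma}
\begin{proof}
	Let $s_k\in[0,M]$ be the exact sum of the first $k$ added terms, and let $Z_k$ be the computed sum minus $s_k$. Then $Z_k$ is a martingale, and it equals $Y_i$ at the end of tooth $i$. If step $k$ uses $I$, then $Z_k$ is an endpoint of the shifted gap $I-s_k$ and has conditional variance $h_I-1$.

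	(a) Apply the Markov property at the first $i\geq1$ with $|Y_i|\leq\sigma/u$. By Lemma \ref{lemma:tooth}(a), it is enough to bound
	\[
		\Sigma=\sum_{i=0}^{T-1}\Prob(|Y_i|\leq\sigma/u)
	\]
	when $y\in\G$ and $|y|\leq\sigma/u$. We use two even convex functions $\Phi_1$ and $\Phi_2$, each vanishing at zero together with its derivative. The first bounds $\E|Y_T|$ from above, and the second bounds it from below in terms of $\Sigma$.

	Let $\Phi_1''(w)=1/h(|w|+M)$. In the interior of $I-s_k$ we have $h(|w|+M)\geq h(w+s_k)=h_I$. By \eqref{eqn:taylor}, each of the $2MT$ steps increases $\Phi_1(Z_k)$ by at most $1/2$ in expectation. Integrating over binades gives
	\[
		\left|\Phi_1'(\xi/u)-N\log_2\xi\right|\leq cN\qquad(\xi\geq1).
	\]
	Since $MT=8N\rho/u$, this implies $\Phi_1(y)\leq cMT/\log\rho$, and hence
	\[
		\E\Phi_1(Y_T)\leq MT(1+c/\log\rho).
	\]
	Put $w_0=\rho/(u\log^2\rho)$. By convexity $\Phi_1(w)\geq\Phi_1'(w_0)(|w|-w_0)$, and $\Phi_1'(w_0)\geq N(\log_2\rho-c\log\log\rho)$. Therefore
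	\begin{equation}\label{eqn:EY}
		\E|Y_T|\leq\frac{MT}{N\log_2\rho}\left(1+c\,\frac{\log\log\rho}{\log\rho}\right).
	\end{equation}

	Next let
	\[
		\Phi_2''(w)=\begin{cases}2 & |w|\leq2^{10}/u,\\ 1/(h(|w|-M)-1) & 2^{10}/u<|w|\leq2^{10}\sigma/u,\\ 0 & \text{otherwise.}\end{cases}
	\]
	The binade $[2^i/u,2^{i+1}/u)$ contributes at most $N(1+2^{-i})$ to the integral of $1/(h-1)$. Hence $|\Phi_2'|\leq N(\log_2\sigma+c)$ everywhere.

	Consider a tooth that starts from a value of magnitude at most $\sigma/u$. By Lemma \ref{lemma:tooth}(b), all its shifted gaps lie in $|w|\leq2^{10}\sigma/u$. We claim that along every path the conditional expected increments of $\Phi_2(Z_k)$ over this tooth add up to at least $M$. There are two cases.
	\begin{itemize}
		\item Every step has $h_I\geq2$. Since $|w|-M\leq|w+s_k|$, we have $\Phi_2''\geq1/(h_I-1)$ in the interior of $I-s_k$. Each of the $2M$ steps contributes at least $1/2$.
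		\item Some step has $h_I=1$. Then the sum visits $[-1/u,1/u]$, and by Lemma \ref{lemma:tooth}(b) we have $\Phi_2''=2$ on all shifted gaps of the tooth. By Lemma \ref{lemma:tooth}(c), at least $M$ steps contribute at least $1$ each.
	\end{itemize}
	All other expected increments are nonnegative by convexity. Consequently
	\[
		M\Sigma\leq\E\Phi_2(Y_T)\leq N(\log_2\sigma+c)\,\E|Y_T| ,
	\]
	and \eqref{eqn:EY} completes the proof of (a).

	(b) Here $y\in\G$. Stop $Z_k$ when $|Z_k-y|\geq|y|/2$. Until then the computed sum has magnitude at most $3|y|/2+M\leq2|y|$, so each step has variance at most $4u|y|$. There are $8\rho/u^2$ steps, so the stopped martingale has variance at most $32\rho|y|/u$. Apply Chebyshev's inequality.
\end{proof}

We now join several runs of teeth. The runs get shorter and their steps get larger, in such a way that all of them obey the same bound on their contribution to $\sn^2$.

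\begin{theorem}\label{thm:lower}
	For all $\alpha\in(0,1)$ and $\varepsilon>0$ there is a number $\nu_0=\nu_0(\alpha,\varepsilon)$ with the following property. For every precision $p\geq2$ and every $n$ with $\nu=\sqrt nu\geq\nu_0$, there are data $x_1,\ldots,x_n$, each zero or a signed power of two, such that under stochastic rounding
	\[
		\Prob\left(|E_n|>\nu^\alpha u\sn\right)\geq1-\sqrt\alpha-\varepsilon .
	\]
\end{theorem}
\begin{proof}
	Since $((1+\alpha^{1/J})/2)^J\to\sqrt\alpha$ as $J\to\infty$, we can fix $J$ so that $\gamma=\alpha^{1/J}$ satisfies
	\[
		\left(\frac{1+\gamma}{2}\right)^J\leq\sqrt\alpha+\varepsilon/2 .
	\]
	Below, $o(1)$ refers to $\nu\to\infty$, at a rate that depends only on $\alpha$ and $J$. For $j=1:J+1$, let $R_j$ be the largest power of two not exceeding $\nu^{\gamma^{j-1}}/(3\sqrt J)$, and let $H_j=R_j\log\nu$.

	The data consist of $x_1=0$, then $J$ blocks, then zeros. Block $j$ is made of $T_j$ teeth of step $u/R_j$, where $1\leq T_j\leq R_j^2/u$ will be chosen below. It has at most $8R_j^2/u^2$ entries, so the blocks together have at most $8n/9\leq n-1$ entries. The partial sums within block $j$ lie in $[0,4/R_j]$, and those outside the blocks vanish. Thus $s_n=0$ and
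	\begin{equation}\label{eqn:budget}
		u^2\sn^2\leq128J .
	\end{equation}

	Let $W_1=0$, let $W_{j+1}$ be the computed sum after block $j$, and put $m_j=\Prob(|W_j|\leq H_j)$. Suppose that $T_1,\ldots,T_{j-1}$ have been chosen, and let $Y_i$ be the computed sum after $i$ teeth of block $j$. Scale by $R_j/u$ and apply Lemma \ref{lemma:saw}(a), conditionally on $W_j$, with $\rho=R_j^2$ and $\sigma=H_{j+1}R_j$. For large $\nu$ its hypotheses hold, and $\log\sigma/\log\rho=(1+\gamma)/2+o(1)$. Averaged over $i=1:R_j^2/u$, we therefore have
	\[
		\Prob\left(|W_j|\leq H_j,\ |Y_i|\leq H_{j+1}\right)\leq\left(\frac{1+\gamma}2+o(1)\right)m_j .
	\]
	Choose $T_j$ to be an index $i$ for which this inequality holds. This choice is deterministic.

	For large $\nu$ we have $H_{j+1}\leq H_j/2$. By Lemma \ref{lemma:saw}(b), with the same scaling,
	\[
		\Prob\left(|W_j|>H_j,\ |W_{j+1}|\leq H_{j+1}\right)\leq128R_j/H_j=o(1).
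	\]
	Hence $m_{j+1}\leq\frac{1+\gamma}2m_j+o(1)$, and so $m_{J+1}\leq\sqrt\alpha+\varepsilon$ for large $\nu$. Finally, $E_n=W_{J+1}$, and by \eqref{eqn:budget}
	\[
		H_{J+1}\geq\frac{\nu^\alpha\log\nu}{6\sqrt J}\geq\nu^\alpha u\sn
	\]
	for large $\nu$.
\end{proof}

\subsection{Commentary}
The square root has a simple informal explanation. A full block with parameter $R$ leaves errors much larger than $R$ in place. It spreads smaller ones over $[1/R,R]$, roughly uniformly on a logarithmic scale. If the next block has parameter $R^{1-\eta}$, then a fraction $\eta/2$ of this range is out of its reach. Each reduction of $\log R$ by a fraction $\eta$ thus strands a fraction $\eta/2$ of the remaining probability. Reducing $\log R$ by the factor $\alpha$ leaves probability $\sqrt\alpha$.

The logarithmically uniform spread has a classical counterpart, which suggested Lemma \ref{lemma:saw}. Foster \cite{foster1971} proved a limit law of this kind for a critical branching process with immigration only at zero. That process is also a martingale away from zero, with variance proportional to its size. The use of convex functions to measure occupation times is standard for one-dimensional diffusions.

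It is known that the errors of stochastic rounding are not independent in general \cite{connolly2021stochastic,elarar2023variance}. Theorem \ref{thm:lower} shows that the dependence can change the order of the error, with probability arbitrarily close to one. In particular, bounds derived from independence cannot be transferred to stochastic rounding by the substitution $u\leftarrow2u$ used in \cite[section 3.1]{hallman2021refined}, since Proposition \ref{prop:ind} would then be false. We do not contradict the particular inequalities in \cite{hallman2021refined}, whose exponential factors are large enough to hide the effect.

\section{Upper bound for stochastic rounding}
We now show that no data do better than those of section \ref{sec:lower}. In this section the precision is fixed, and implied constants may depend on it.

Call the data \emph{normalized} if $x_1=0$ and $\sn\leq1$. Replacing $(x_1,x_2)$ by $(0,x_1+x_2)$ changes neither ${\bf s}_n$ nor the law of $E_n$. After scaling by a power of two, we may therefore assume that the data are normalized. Put $\omega_k=s_{k-1}^2+s_k^2$. Since $x_k=s_k-s_{k-1}$, normalized data satisfy
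\begin{equation}\label{eqn:omega}
	|x_k|\leq2,\qquad x_k^2,\ |x_ks_k|,\ |x_ks_{k-1}|\leq2\omega_k,\qquad\sum_k\omega_k\leq2 .
\end{equation}

Call $f:\R\to\R$ \emph{polygonal} if it is continuous, linear on each gap of $\F$, and constant near zero. For such a function stochastic rounding gives the exact identity
\begin{equation}\label{eqn:exact}
	\E\left(f(\hat s_k)\mid\hat s_{k-1}=y\right)=f(y+x_k).
\end{equation}
For $y\in\F$ define
\[
	Df(y)=\tfrac12\left(f'(y+)+f'(y-)\right),\qquad Lf(y)=\tfrac12\left(f'(y+)-f'(y-)\right),
\]
and extend $Df$ to a polygonal function by linear interpolation.

The first lemma compares the computed sums, for arbitrary normalized data, with one fixed Markov chain. The chain has generator $L$, and it runs for time $|x_k|$ during step $k$. The proof uses a corrected test function, a standard device in averaging arguments \cite{kushner1984}.

\begin{lemma}\label{lemma:drift}
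	For $t\geq0$ let $V(t,\cdot)$ be polygonal, with $V$ continuously differentiable in $t$. Suppose that $V(t,\cdot)$ and $\partial_tV(t,\cdot)$ are $\Gamma$-Lipschitz, and that for all $t\geq0$ and $y\in\F$,
	\[
		|LV(t,y)|\leq\Gamma|y|,\qquad LV(t,y)-\partial_tV(t,y)\leq\phi(t),
	\]
	where $\phi$ is continuous. For normalized data and $1\leq j\leq m\leq n$, put $r=\sum_{k=j+1}^m|x_k|$. Then
	\[
		\E\left(V(0,\hat s_m)\mid\hat s_j=y\right)\leq V(r,y)+\int_0^r\phi(t)\,dt+O(\Gamma).
	\]
\end{lemma}
\begin{proof}
	Fix $t$ and write $f=V(t,\cdot)$. For $y\in\F$ and real $x$ we have
	\[
		f(y+x)=f(y)+xDf(y)+|x|Lf(y)+\sum_w2Lf(w)\,|y+x-w| ,
	\]
	where $w$ runs over the elements of $\F$ strictly between $y$ and $y+x$. For nonzero $w$, the quantity $u|w|$ is at most the length of the gap adjacent to $w$ on the side of $y$. These gaps have total length at most $|x|$. So the last sum is at most $2\Gamma x^2/u$ in magnitude.

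	For consecutive elements $y<y'$ of $\F$ we also have
	\[
		|Df(y')-Df(y)|=|Lf(y)+Lf(y')|\leq2\Gamma(y'-y)/u .
	\]
	Thus $Df$ is $(2\Gamma/u)$-Lipschitz.

	Let $r_k=\sum_{i=k+1}^m|x_i|$ and
	\[
		Z_k=V(r_k,\hat s_k)-s_k\,DV(r_k,\hat s_k).
	\]
	Condition on $\hat s_{k-1}=y$. By \eqref{eqn:exact}, \eqref{eqn:omega}, and the two estimates above, the mean of $Z_k$ is
	\[
		V(r_k,y)-s_{k-1}DV(r_k,y)+|x_k|LV(r_k,y)+O(\Gamma\omega_k).
	\]
	Because $\partial_tV$ is $\Gamma$-Lipschitz in $y$, both $DV$ and $LV$ are $\Gamma$-Lipschitz in $t$. Since $r_{k-1}-r_k=|x_k|$, the last display equals
	\[
		Z_{k-1}+\int_{r_k}^{r_{k-1}}(LV-\partial_tV)(t,y)\,dt+O(\Gamma\omega_k).
	\]
	Sum over $k=j+1:m$. The claim follows from $\sum\omega_k\leq2$ and $|s_kDV|\leq\Gamma$.
\end{proof}

The next lemma is the counterpart of one block of the lower bound. Let $\pi_n(H)$ be the infimum of $\Prob(|\hat s_m|<H)$ over all $m\leq n$ and all normalized data of length $m$.

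\begin{lemma}\label{lemma:stage}
	Fix $\eta\in(0,1]$. As $H\to\infty$, uniformly in $n$,
	\[
		\pi_n(H)\geq\left(1-\eta/2-o(1)\right)\pi_n(H^{1+\eta}).
	\]
\end{lemma}
\begin{proof}
	Let $B$ be the largest power of two not exceeding $H/\log H$. Let $R=H^{1+\eta}\log^2H$, and let $A$ be the smallest power of two that is at least $R+2$. We build a function $V$ in two pieces, one above $B$ and one below it.

	\emph{The piece above $B$.} Consider the continuous-time Markov chain on $\F\cap[B,\infty)$ that is absorbed at $B$ and otherwise crosses each adjacent gap at rate $1/(2\cdot\text{length})$. Its generator $L_B$ agrees with $L$ above $B$, vanishes at $B$, and is a bounded operator on bounded functions. Define
	\[
		f(y)=\min\left(1,\frac{y-B}{H-B}\right),\qquad q(t,\cdot)=e^{tL_B}f .
	\]
	Interpolate $q$ linearly on the gaps, and set $q=0$ on $[0,B]$.

	We have $0\leq q\leq1$. Since $f$ is concave, $\partial_tq=e^{tL_B}L_Bf\leq0$. As $Lq=\partial_tq$ above $B$, the function $q(t,\cdot)$ is concave on $[B,\infty)$, and being bounded it is nondecreasing. Let $\theta(t)$ be its slope on the first gap above $B$. Then $\theta$ is nonincreasing, and for large $H$ all slopes of $q(t,\cdot)$ lie between $0$ and $\theta(t)\leq2/H$. It follows that $-1/H\leq\partial_tq\leq0$. All gaps above $B$ have length at least $uB$, so the slopes of $\partial_tq$, including $\theta'(t)$, are at most $1/(uBH)$ in magnitude.

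	We need the integral of $\theta$. Summing the changes of slope between $B$ and $A$ gives
	\[
		q(t,A)=\theta(t)(A-B)+2\sum_{y\in\F\cap(B,A)}(A-y)\,\partial_tq(t,y).
	\]
	Divide by $A-B$, integrate over $t\in[0,A]$, and use $0\leq q\leq1$. This yields
	\begin{equation}\label{eqn:theta}
		\int_0^A\theta(t)\,dt\leq\frac{A}{A-B}+2N\log_2(A/B)=(2\eta+o(1))N\log_2H .
	\end{equation}

	\emph{The piece below $B$.} Let $S=\F\cap(1/H,B)$. This set has
	\begin{equation}\label{eqn:Lambda}
		\Lambda=(2+o(1))N\log_2H
	\end{equation}
	elements. Define
	\[
		\Phi(y)=\frac1\Lambda\sum_{w\in S}\max\left(\min(|y|,B)-w,\,0\right).
	\]
	Then $\Phi$ is even, polygonal and $1$-Lipschitz, with $0\leq\Phi\leq B$. We have $L\Phi=1/(2\Lambda)$ on $\pm S$, $L\Phi=-1/2$ at $\pm B$, and $L\Phi=0$ elsewhere.

	\emph{Joining the pieces.} Put
	\[
		V(t,y)=q(t,|y|)+\theta(t)\Phi(y).
	\]
	The changes of slope of the two terms cancel at $\pm B$. Moreover $V(t,\cdot)$ is $\theta(t)$-Lipschitz, so $0\leq V(t,y)\leq\theta(t)|y|$. Also $V(0,y)\geq1$ for $y\in\F$ with $|y|\geq H$.

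	We check the hypotheses of Lemma \ref{lemma:drift}. On $\pm S$ we have $|LV|\leq1/(H\Lambda)\leq|y|/\Lambda$. For $|y|>B$ we have $|LV|\leq1/H\leq|y|/(BH)$. Elsewhere $LV=0$. The Lipschitz constants of $V$ and $\partial_tV$ are at most $2/H$ and $1/(uBH)$. So for large $H$ we may take $\Gamma=1/\Lambda$. Since $Lq=\partial_tq$ above $B$, we may take
	\[
		\phi(t)=\frac{\theta(t)}{2\Lambda}+B|\theta'(t)| .
	\]
	By \eqref{eqn:theta}, \eqref{eqn:Lambda}, and $\int_0^A|\theta'|\leq\theta(0)\leq2/H$, we get $\int_0^A\phi\leq\eta/2+o(1)$. In the notation of Lemma \ref{lemma:drift}, we conclude that whenever $r\leq A$,
	\begin{equation}\label{eqn:conditional}
		\Prob\left(|\hat s_m|\geq H\mid\hat s_j=y\right)\leq\theta(r)|y|+\eta/2+o(1).
	\end{equation}

	\emph{Choosing the starting index.} Take any normalized data of length $m\leq n$. If $\sum_{k=2}^m|x_k|<R$, apply \eqref{eqn:conditional} with $j=1$ and $y=0$. This gives $\Prob(|\hat s_m|<H)\geq1-\eta/2-o(1)$, which suffices.

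	Otherwise let $j$ be the largest index with $r=\sum_{k=j+1}^m|x_k|\geq R$. By \eqref{eqn:omega}, $r\leq R+2\leq A$. For $|y|<H^{1+\eta}$, the monotonicity of $\theta$ and \eqref{eqn:theta} give
	\[
		\theta(r)|y|\leq\frac{H^{1+\eta}}{R}\int_0^R\theta(t)\,dt=O(1/\log H).
	\]
	Hence
	\[
		\Prob(|\hat s_m|<H)\geq(1-\eta/2-o(1))\,\Prob(|\hat s_j|<H^{1+\eta}).
	\]
	The data $x_1,\ldots,x_j$ are normalized, so the last probability is at least $\pi_n(H^{1+\eta})$.
\end{proof}

Iterating this lemma carries us up to a level where Proposition \ref{prop:mi} applies.

\begin{theorem}\label{thm:upper}
	Fix the precision $p\geq2$ and let $\alpha\in(0,1)$. Under stochastic rounding,
	\[
		\lim_{n\to\infty}\ \sup_{x_1,\ldots,x_n}\Prob\left(|E_n|>\nu^\alpha u\sn\right)=1-\sqrt\alpha ,
	\]
	whether the supremum is taken over real data or over data in $\F$.
\end{theorem}
\begin{proof}
	Theorem \ref{thm:lower} gives the lower bound with data in $\F$, so it remains to prove the upper bound for real data. If ${\bf s}_n=0$, then $E_n=0$. Otherwise normalize so that $1/2<\sn\leq1$. The event in question then implies
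	\[
		|\hat s_n|\geq H_0:=\nu^\alpha u/2-1=n^{\alpha/2+o(1)} .
	\]

	Fix a large integer $J$ and define $\eta\in(0,1]$ by $(1+\eta)^{J-1}=1/\alpha$. Let $H_i=H_0^{(1+\eta)^i}$, so that $H_J=n^{(1+\eta)/2+o(1)}$. By \eqref{eqn:mean}, normalized data of length $m\leq n$ satisfy $\E|\hat s_m|=O(\sqrt n)$. Markov's inequality therefore gives $\pi_n(H_J)\to1$. Applying Lemma \ref{lemma:stage} $J$ times, we obtain
	\[
		\liminf_{n\to\infty}\pi_n(H_0)\geq(1-\eta/2)^J .
	\]
	As $J\to\infty$ we have $\eta\to0$ and $J\eta\to\log(1/\alpha)$, so the right side tends to $\sqrt\alpha$.
\end{proof}

\begin{corollary}\label{cor:main}
	Fix the precision $p\geq2$ and $\delta\in(0,1)$. As $n\to\infty$,
	\[
		C_{\rm sr}(n,\delta)=(\sqrt nu)^{(1-\delta)^2+o(1)} .
	\]
\end{corollary}
\begin{proof}
	If $(1-\delta)^2<\alpha<1$, then $1-\sqrt\alpha<\delta$, and Theorem \ref{thm:upper} gives $C_{\rm sr}(n,\delta)\leq\nu^\alpha$ for large $n$. If $0<\alpha<(1-\delta)^2$, then $1-\sqrt\alpha>\delta$, and it gives $C_{\rm sr}(n,\delta)\geq\nu^\alpha$ for large $n$.
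\end{proof}

\section{Conclusions}
In fixed binary precision with an unbounded exponent range, the best constant in $|E_n|\leq Cu\sn$ for stochastic rounding grows like $(\sqrt nu)^{(1-\delta)^2+o(1)}$. The exponential factors in earlier bounds can therefore be reduced to a power of $n$, but they cannot be removed. Independence predicts too small a power, and mean independence gives too large a power. An analysis that attains the correct one must use more about the arithmetic than Model \ref{model:mi} records.

These results concern worst-case data with $n$ much larger than $u^{-2}$. Our error terms decay only logarithmically, so the limits should not be read as predictions for a particular problem size. The lower bound is uniform in the precision, but the matching upper bound is not. If $u\to0$ while $\sqrt nu\to\infty$, then Theorem \ref{thm:lower} and Proposition \ref{prop:mi} place the exponent between $(1-\delta)^2$ and $1$. We have not determined whether it equals $(1-\delta)^2$ in every such joint limit.

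\end{document}
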